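# Reduced Multidimensional Distribution Functions Need Not Determine the Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution of an integrable random variable can be recovered from its superdistribution, the inverse of conditional value-at-risk. The reduced CDF (rCDF) of Grechuk, Zabarankin, Mafusalov and Uryasev extends the superdistribution to random vectors. This work shows that recovery fails in every dimension $n\ge2$: an explicit distribution on a square shares its entire rCDF with an infinite-dimensional family of distributions. These examples have a singular part. Above a sufficiently high reliability level the same phenomenon occurs for smooth log-concave densities, where rCDF fails to distinguish certain independent pairs of beta variables from dependent pairs. The proof represents rCDF by integrals of the CDF along rays and lifts null vectors of the linearized transform to exact solutions. In the positive direction, rCDF determines every finitely supported distribution and a Baire-generic distribution on a cube. It also separates compactly supported distributions whose CDFs are piecewise analytic on a rectangular grid.

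**Keywords** Reduced CDF · Superdistribution · Buffered probability of exceedance · Conditional value-at-risk · Identifiability · Ray transform

## 1 Introduction

The cumulative distribution function (CDF) is a complete description of uncertainty. For instance, let $X=(X_1,X_2)$ be the peak loads on two transmission lines. Then $F_X(x)=\mathbb P[X\le x]$ is the reliability of a design with capacities $x$, and an engineer who knows the reliability of every design also knows how the two loads depend on each other. Since the CDF is difficult to optimize, it is often replaced by a conservative surrogate. A basic question about such a surrogate is whether it still identifies the underlying model.

For an integrable random variable (r.v.) $X$, the standard surrogate is the *superdistribution* [15], which is one minus the buffered probability of exceedance [12]:

$$\underline F_X(x)=1-\inf_{a\ge0}\mathbb E[a(X-x)+1]^+ ,\qquad t^+=\max\{t,0\}. \tag{1}$$

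Its inverse is the superquantile, or conditional value-at-risk (CVaR) [16], given by $\overline q_X(\beta)=(1-\beta)^{-1}\int_\beta^1q_X(s)\,ds$. Differentiating $(1-\beta)\overline q_X(\beta)$ recovers the quantile function $q_X$, so (1) loses no information.

Grechuk, Zabarankin, Mafusalov and Uryasev [9] name this property as one of the merits of the superdistribution. They extend (1) and its lower-tail counterpart to random vectors by defining the *buffered CDF* (bCDF) and the *reduced CDF* (rCDF):

$$\overline F_X(x)=\inf_{a\in\mathbb R^n_+}\mathbb E[a^\top(x-X)+1]^+, \tag{2}$$

$$\underline F_X(x)=\sup_{a\in\mathbb R^n_+}\mathbb E\min\{1,a_1(x_1-X_1),\dots,a_n(x_n-X_n)\}. \tag{3}$$

They prove that, on an atomless probability space, $\underline F_X(x)$ is the infimum of $\mathbb P[Y<x]$ over all $Y$ dominated by $X$ in convex order. Expression (3) also underlies the scaled CVaR approximation of joint chance constraints [5, 6, 19] and the shortfall-aware satisficing criterion of [11]. Whether it determines the distribution is not settled in [9], and we know of no later treatment.

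Related results point both ways. Before optimization over $a$, expectations of maxima such as those in (3) do determine the distribution [8, 13]. For linear combinations, optimization over directions can be undone by convex duality, as in the theory of zonoid depth [10]. On the other hand, halfspace depth, which also retains only an optimal value, determines empirical distributions [18] but not all distributions [14], and a Radon transform with a smooth positive weight can fail to be injective [3].

This work answers the question for rCDF in the negative. Theorem 3.1 gives an infinite-dimensional family of distributions on a square with one common rCDF. It also gives a family of smooth log-concave densities whose rCDFs agree, above a level close to 1, with that of an independent pair. The differences between these distributions are generated by complex powers, which oscillate infinitely often near a corner of the support. Theorem 4.1 shows that uniqueness returns under several hypotheses that rule out such oscillation. In particular, it holds for every finite scenario model.

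Section 2 expresses rCDF through integrals along rays. Sections 3 and 4 treat non-uniqueness and uniqueness, respectively, and Section 5 gives two applications. The longer proofs are in Appendices A–C.

## 2 The ray representation of reduced CDF

All random vectors are integrable, and inequalities between vectors are componentwise. We write $X_{-i}$ for $X$ with its $i$-th component deleted. For $x\in\mathbb R^n$ and $b>0$, let

$$\Phi_X(x,b)=\mathbb E\Big[1+\max_i\frac{X_i-x_i}{b_i}\Big]^+ . \tag{4}$$

The expectation in (3) is continuous in $a$, so the substitution $a_i=1/b_i$ gives $1-\underline F_X(x)=\inf_{b>0}\Phi_X(x,b)$.

**Definition 1** A vector $b>0$ is *optimal for $X$ at $x$* if it attains this infimum.

**Proposition 2.1** *Let $n\ge2$.*

*(a) For all $x$ and all $b>0$,*
$$\Phi_X(x,b)=\int_{-1}^\infty\big(1-F_X(x+tb)\big)\,dt. \tag{5}$$

*(b) Every critical point of $\Phi_X(x,\cdot)$ is optimal at $x$.*

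*(c) $\underline F_X$ is nondecreasing and lower semicontinuous. Moreover, $\underline F_X(x)$ tends to $\underline F_{X_{-i}}(x_{-i})$ as $x_i\to\infty$, and equals it if $X_i<x_i$ almost surely.*

**Proof** The r.v. $M=\max_i(X_i-x_i)/b_i$ satisfies $\mathbb P[M>t]=1-F_X(x+tb)$, which gives (a); compare [8]. Part (b) holds because $\Phi_X$ is convex in the variables $1/b_i$. For (c), $\underline F_X$ is a supremum of continuous nondecreasing functions. Deleting the $i$-th term in (4) can only decrease $\Phi_X$. By dominated convergence, the decrease tends to zero as $x_i\to\infty$, and also as $b_i\to0$ when $X_i<x_i$ almost surely. ∎

In particular, rCDF determines all one-dimensional marginals. The next proposition shows that the starting point $x-b$ of an optimal ray acts as a multivariate quantile.

**Proposition 2.2** *Let $n\ge2$.*

*(a) If $b$ is optimal at $x$, then $\mathbb P[X<x-b]\le\underline F_X(x)\le F_X(x-b)$.*

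*(b) If $F_X(y)<F_{X_{-i}}(y_{-i})$ for every $i$, then some $b>0$ is optimal at $y+b$.*

**Proof** See Appendix A.

**Remark** Suppose that $F_X$ is continuous. Then $F_X(y)=\underline F_X(y+b)$ if some $b$ is optimal at $y+b$, and $F_X(y)=\min_iF_{X_{-i}}(y_{-i})$ otherwise. Thus the distribution can be recovered from the optimal values and optimal solutions of (3) for $X$ and its subvectors. The question is whether the values alone suffice.

## 3 Distributions with the same reduced CDF

Fix real numbers $1<\gamma_1<\gamma_2$. For $r\in\mathbb R^2_+$, write $\lambda_i=r_i^{\gamma_i}$.

**Definition 2** An *infinite-dimensional family* of distributions is an injective, weakly continuous map $z\mapsto\mu_z$ defined on a ball in an infinite-dimensional real normed space.

**Theorem 3.1** *The following hold for every sufficiently small $\varepsilon>0$.*

*(a) Let $X$ take values in $[-1,0]^2$ and have the CDF*
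$$F_X(-r)=[1-\lambda_1-\lambda_2+\varepsilon\lambda_1\lambda_2]^+,\qquad r\in[0,1]^2 .$$
*There is an infinite-dimensional family of distributions on $[-1,0]^2$ whose rCDFs all equal $\underline F_X$ on the whole plane.*

*(b) Let $X$ take values in $[-1,0]^2$ and have independent components with*
$$F_X(-r)=(1-\lambda_1)(1-\lambda_2),\qquad r\in[0,1]^2 .$$
*There is an infinite-dimensional family of distributions with the marginals of $X$ whose densities are log-concave and infinitely differentiable in the open square, and whose rCDFs $\underline F$ all satisfy*
$$\max\{\underline F,1-\varepsilon\}=\max\{\underline F_X,1-\varepsilon\}\quad\text{on }\mathbb R^2 .$$

*In both families, the CDFs of any two members differ at points arbitrarily close to the origin.*

Appending a component equal to zero multiplies rCDF by the indicator that the new threshold is positive. Hence part (a) gives non-uniqueness in every dimension $n\ge2$. In part (b), at most one member has independent components, because the marginals are fixed.

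Both parts come from one analytic statement. For a bounded smooth function $h$ on $(0,3]^2$, define

$$\Lambda_h(r)=\lambda_1+\lambda_2-\varepsilon\lambda_1\lambda_2\,h(r),\qquad J_h(\rho,b)=\int_{-1}^\infty\Lambda_h\big([\rho-tb]^+\big)\,dt. \tag{6}$$

Here $\Lambda_h$ is extended to the axes by continuity, and the positive part is taken componentwise. Let $D_i=r_i\,\partial/\partial r_i$.

**Proposition 3.2** *Let $\eta>0$. For every sufficiently small $\varepsilon>0$, there are a continuous function $u$ on $[0,1]^2$ and smooth real functions $h_z$ on $(0,3]^2$ with the properties below. The index $z$ ranges over a ball in an infinite-dimensional real normed space, and $z\mapsto h_z$ is continuous in the uniform norm.*

*(i) $u(0)=0$, and $u(\rho)>1$ when $\max\{\rho_1,\rho_2\}=1$.*

*(ii) $|D_1^jD_2^k(h_z-1)|\le\eta$ for $j+k\le4$.*

*(iii) Let $h=h_z$ or $h\equiv1$, and let $\rho\in(0,1]^2$. Then $J_h(\rho,\cdot)$ has a critical point $b$ with $0<b<\rho$ and $J_h(\rho,b)=u(\rho)$.*

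*(iv) If $z\ne z'$, then $h_z$ and $h_{z'}$ differ at points arbitrarily close to the origin.*

**Proof** See Appendices B and C.

**Proof of Theorem 3.1** Choose $\eta$ small, then choose $\varepsilon$ small, and let $h=h_z$ or $h\equiv1$. By (ii), $\Lambda_h$ is nondecreasing on $[0,3]^2$ and has a negative mixed derivative in the interior.

*Step 1.* Let $\alpha,\ell\in(0,1]$, and let $Y<0$ be a bounded random vector such that

$$1-F_Y(-r)=\alpha\Lambda_h(r)\quad\text{whenever } r\in[0,2]^2\text{ and }\Lambda_h(r)<\ell. \tag{7}$$

We claim that $\min\{1-\underline F_Y,\alpha\ell\}$ depends only on $u,\alpha,\ell$ and the marginals of $Y$.

Let $\Omega=\{\rho\in(0,1]^2:u(\rho)<\ell\}$. Take $\rho\in\Omega$, and take $b$ from (iii). For $\tau$ near 1,
$$J_h(\rho,\tau b)=\frac1\tau\int_{-\tau}^\infty\Lambda_h\big([\rho-tb]^+\big)\,dt .$$
The derivative at $\tau=1$ vanishes, so $\Lambda_h(\rho+b)=J_h(\rho,b)=u(\rho)<\ell$. Since $\Lambda_h$ is nondecreasing and $\rho_i+b_i<2$, formula (7) applies along this ray and all nearby rays. By (5), $\Phi_Y(-\rho,\cdot)=\alpha J_h(\rho,\cdot)$ near $b$. Proposition 2.1(b) now gives
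$$1-\underline F_Y(-\rho)=\alpha u(\rho),\qquad\rho\in\Omega .$$

Next let $\rho>0$ lie outside $\Omega$. By (i), the segment from $0$ to $\rho$ contains points of $\Omega$ where $u$ is arbitrarily close to $\ell$. Monotonicity then gives $1-\underline F_Y(-\rho)\ge\alpha\ell$. Finally, if some $\rho_i\le0$, then $\underline F_Y(-\rho)$ is a marginal rCDF by Proposition 2.1(c). This proves the claim.

*Step 2.* For part (a), set $F(y)=[1-\Lambda_h([-y]^+)]^+$ when $y_1,y_2\ge-1$, and $F(y)=0$ otherwise. Since $\Lambda_h\ge\max\{\lambda_1,\lambda_2\}$, this function is continuous. The positive part of a nondecreasing supermodular function is nondecreasing and supermodular. Therefore $F$ is the CDF of a random vector $Y$ in $[-1,0]^2$.

Its marginals satisfy $\mathbb P[Y_i>-r_i]=r_i^{\gamma_i}$ for every $h$, and (7) holds with $\alpha=\ell=1$. By Step 1, $\underline F_Y$ does not depend on $h$. The choice $h\equiv1$ gives $X$.

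*Step 3.* For part (b), fix a smooth function $\chi$ equal to 1 on $[0,2]$ and to 0 on $[5/2,\infty)$. Put $\tilde h=1+\chi(r_1)\chi(r_2)(h-1)$. We may assume that $\varepsilon^{-1/\gamma_i}>3$. On the rectangle $\prod_i(0,\varepsilon^{-1/\gamma_i})$, the function $\varepsilon^2\lambda_1\lambda_2\tilde h$ has mixed derivative
$$p(r)=\varepsilon^2\gamma_1\gamma_2\,r_1^{\gamma_1-1}r_2^{\gamma_2-1}\,(1+D_1/\gamma_1)(1+D_2/\gamma_2)\tilde h(r).$$
By (ii), $p>0$, and the matrix with entries $r_ir_j\,\partial_i\partial_j\log p$ equals $-\operatorname{diag}(\gamma_1-1,\gamma_2-1)+O(\eta)$. Thus $p$ is log-concave.

Since $\tilde h=1$ on the two far edges of the rectangle, $p$ is the density of a random vector $R$ with marginal CDFs $\varepsilon\lambda_i$. The vector $Y=-R$ satisfies (7) with $\alpha=\varepsilon$ and $\ell=1$. Hence $\max\{\underline F_Y,1-\varepsilon\}$ does not depend on $h$. Multiplying $Y_i$ by $\varepsilon^{1/\gamma_i}$ only rescales the arguments of rCDF, and for $h\equiv1$ it produces $X$.

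In both cases, injectivity and the last assertion of the theorem follow from (iv). ∎

**Remark** The distributions in part (a) put positive mass on the curve $\Lambda_h=1$. This mass can be smoothed at the cost of arbitrarily low levels only. Given $\beta\in(0,1)$, replace the outer positive part in Step 2 by a smooth convex function that agrees with it outside $(-\beta,\beta)$, and use the resulting formula for $y_1,y_2\ge-2$. Step 1 with $\ell=1-\beta$ then gives absolutely continuous distributions with a common value of $\max\{\underline F,\beta\}$. We do not know whether two different absolutely continuous distributions can share the entire rCDF.

## 4 Uniqueness for reduced and buffered CDFs

### 4.1 Distributions determined by rCDF

**Definition 3** A bounded random vector is *piecewise analytic* if each coordinate axis can be cut into finitely many intervals, open on the right, with the following property. On every cell of the product grid, the CDF coincides with a function that is real analytic in a neighborhood of the closure of that cell.

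Examples include finitely supported distributions, histograms, compactly supported tensor-product spline densities, normal distributions truncated to a box, and finite mixtures of these.

**Theorem 4.1** *Let $\underline F_X=\underline F_Y$. Then $X$ and $Y$ have the same distribution in each of the following cases:*

*(a) $F_X\ge F_Y$ everywhere;*

*(b) both $X$ and $Y$ are piecewise analytic;*

*(c) $X$ takes finitely many values, and $Y$ is any integrable random vector.*

Results of type (a) for other functionals appear in [7].

**Proof** We prove (a) and (b) by induction on $n$, the case $n=1$ being known. Both hypotheses pass to subvectors. By Proposition 2.1(c), we may therefore assume that $X_{-i}$ and $Y_{-i}$ have the same distribution for every $i$.

Put $\Delta=F_X-F_Y$. If $\Delta(y)>0$, then $F_Y(y)<F_X(y)\le F_{Y_{-i}}(y_{-i})$ for every $i$. By Proposition 2.2(b), some $b$ is optimal for $Y$ at $x=y+b$. Then $\Phi_Y(x,b)=1-\underline F_X(x)\le\Phi_X(x,b)$, and (5) yields

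$$\Delta(y)>0\quad\Longrightarrow\quad\int_0^\infty\Delta(y+tb)\,dt\le0\ \text{ for some }b>0. \tag{8}$$

In case (a), $\Delta$ is nonnegative and right-continuous along rays, so (8) forces $\Delta=0$.

In case (b), $\Delta$ vanishes outside a bounded set. Choose a common grid such that $\Delta=0$ on all unbounded cells, and suppose that $\Delta\not\equiv0$. Among the cells on which $\Delta$ does not vanish identically, choose one that is maximal in the product order, and let $v$ be its upper corner. For small $r>0$, we have a nonzero convergent expansion $\Delta(v-r)=\sum_jc_jr^j$ over multi-indices $j$.

Fix $\omega>0$ with rationally independent components. A unique multi-index $k$ minimizes $\omega^\top k$ subject to $c_k\ne0$. Interchanging $X$ and $Y$ if necessary, assume that $c_k>0$. Put $r_i=\tau^{\omega_i}$ and $y=v-r$. As $\tau\to0$, we have $\sum_{j\ne k}|c_j|r^j=o(r^k)$, so $\Delta(y)>0$.

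For any $b>0$, the ray $y+tb$ leaves the cell at $t_0=\min_ir_i/b_i$. By maximality, $\Delta$ vanishes on the rest of the ray. Since $r\ge r-tb\ge(1-t/t_0)r$ for $0\le t\le t_0$,
$$\int_0^\infty\Delta(y+tb)\,dt\ \ge\ t_0\,r^k\Big(\frac{c_k}{k_1+\dots+k_n+1}-o(1)\Big),$$
where $o(1)$ does not depend on $b$. For small $\tau$, this contradicts (8).

In case (c), $Y$ has the same one-dimensional marginals as $X$. Thus $Y$ also takes finitely many values, and (b) applies. ∎

**Corollary 4.2** *Equip the distributions on a fixed closed cube with the weak topology. Those that are determined by their rCDF among all integrable distributions form a dense $G_\delta$ set.*

**Proof** Let $\mathbf 1=(1,\dots,1)$. Replacing $(x,b)$ by $(x+\delta\mathbf 1,b+\delta\mathbf 1)$ does not increase the integrand in (4), and makes it $1/\delta$-Lipschitz in the maximum norm. Hence, for any coupling of $X$ and $Y$ and any $\delta>0$,

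$$\underline F_Y(x)\le\underline F_X(x+\delta\mathbf 1)+\delta^{-1}\,\mathbb E\|X-Y\|_\infty . \tag{9}$$

Let $X^k\to X$ and $Y^k\to Y$ weakly on the cube, with $\underline F_{X^k}=\underline F_{Y^k}$. Two applications of (9) give $\underline F_Y(x-2\delta\mathbf 1)\le\underline F_X(x)$. Lower semicontinuity and symmetry then give $\underline F_X=\underline F_Y$.

Fix a metric for the weak topology. By compactness, the distributions that share their rCDF with another one at distance at least $1/k$ form a closed set. By Theorem 4.1(c), the complement of this set contains the dense set of finitely supported distributions. The intersection of these complements over $k$ is the required set, since equality of marginals keeps any distribution with the same rCDF on the cube. ∎

### 4.2 Comparison with bCDF

For bCDF, the zonoid argument of [10] reduces the question to the classical one about projections [1].

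**Proposition 4.3** *$\overline F_X=\overline F_Y$ if and only if $a^\top X$ and $a^\top Y$ have the same distribution for every $a\ge0$. Consequently, bCDF determines every bounded distribution, but for $n\ge2$ it does not determine every integrable one.*

**Proof** Sufficiency is immediate from (2). For necessity, fix $a\ge0$ and $\alpha\in(0,1)$. We show that $\min\{a^\top x:\overline F_X(x)\ge\alpha\}$ equals the subquantile
$$\frac1\alpha\int_0^\alpha q_{a^\top X}(s)\,ds=\max_c\Big(c-\frac1\alpha\mathbb E[c-a^\top X]^+\Big).$$
If $\overline F_X(x)\ge\alpha$, then $a^\top x\ge c-\alpha^{-1}\mathbb E[c-a^\top X]^+$ for all $c$. This is trivial for $c\le a^\top x$, and otherwise follows by using the weights $a/(c-a^\top x)$ in (2).

Conversely, let $W\in[0,1]$, with $\mathbb EW=\alpha$, select the lower $\alpha$-tail of $a^\top X$, and put $x=\mathbb E[WX]/\alpha$. Then $a^\top x$ is the subquantile, and the inequality $t^+\ge Wt$ gives $\overline F_X(x)\ge\alpha$. Since subquantiles determine the distribution, necessity follows.

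If $X$ is bounded, then so is $Y$, and their characteristic functions are entire and agree on $\mathbb R^n_+$. For the last claim, take a real Schwartz function $\psi\ne0$ whose Fourier transform is supported in $\{\omega_1\omega_2<0\}$. Its normalized positive and negative parts are different densities whose characteristic functions agree on $\pm\mathbb R^n_+$. ∎

In one dimension, bCDF and rCDF carry the same information. By Theorem 3.1 and Proposition 4.3, bCDF carries strictly more for bounded vectors with $n\ge2$. Whether the two functions together determine every integrable distribution remains open.

## 5 Applications

### 5.1 Joint chance constraints

Consider the constraint $\mathbb P[X\le Aw]\ge\beta$ on a decision $w$, and its conservative replacement $\underline F_X(Aw)\ge\beta$. For two members of the family in Theorem 3.1(a), the replacements coincide for every matrix $A$ and every $\beta$. With $A$ the identity, the original constraints differ at levels $\beta$ arbitrarily close to 1. Thus even the feasible sets of the approximation at all levels do not determine the true reliability of a design.

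Theorem 4.1(c) excludes this ambiguity for finite scenario models, but not uniformly in the number of scenarios. Indeed, approximate two members of the family by finitely supported distributions. By (9), the two rCDFs bound each other up to arbitrarily small shifts in argument and value, while the two CDFs stay a fixed distance apart.

### 5.2 Two-asset barrier option

Let the interest rate be zero, and let an option pay 1 if either of two asset prices reaches its upper barrier $x_i$ by maturity. Over all martingale models with terminal price vector $X$, the supremum of its price is $1-\underline F_X(x)$. The upper bound is Doob's inequality applied to the convex function in (4). For the lower bound, Strassen's theorem [17] makes any $Y$ dominated by $X$ in convex order an intermediate price, and [9, Proposition 2.5] applies.

For one asset, these classical bounds [2], taken over all barriers, determine the terminal distribution. For two assets they do not, by Theorem 3.1(a) after a shift to positive prices.

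## Appendix

### A. Proof of Proposition 2.2

(a) Let $M=\max_i(X_i-x_i)/b_i$. The function $\tau\mapsto\mathbb E[1+\tau M]^+$ is minimized over $\tau>0$ at $\tau=1$. Its one-sided derivatives give $\mathbb E[MI_{\{M>-1\}}]\ge0\ge\mathbb E[MI_{\{M\ge-1\}}]$. Therefore
$$\mathbb P[M>-1]\le\mathbb E[1+M]^+\le\mathbb P[M\ge-1],$$
which is the assertion.

(b) Put $U=X-y$. By assumption, each event $B_i=\{U_i>0,\ U_{-i}\le0\}$ has positive probability. For $a>0$ and an integer $k\ge1$, let
$$W_i=\frac{(a_iU_i^+)^k}{\sum_j(a_jU_j^+)^k},\qquad g_i(a)=\mathbb E[W_i(a_iU_i-1)],$$
with $W_i=0$ on $\{U\le0\}$. The functions $g_i$ are continuous. Since $W_i=1$ on $B_i$,
$$a_i\,\mathbb E[U_iI_{B_i}]-1\le g_i(a)\le a_i\,\mathbb E[U_i^+]-\mathbb P[B_i].$$
So there is a cube $[c,C]^n$, with $c>0$ and independent of $k$, such that $g_i<0$ on the face $a_i=c$ and $g_i>0$ on the face $a_i=C$. The Poincaré–Miranda theorem gives a common zero $a^k$ in this cube.

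Put $b_i^k=1/a_i^k$ and $x^k=y+b^k$. Then $\mathbb E[W_i(X_i-x_i^k)]=0$. Hence, for every $b'>0$,
$$\Phi_X(x^k,b')\ge\sum_i\mathbb E\Big[W_i\Big(1+\frac{X_i-x_i^k}{b_i'}\Big)\Big]=1-F_X(y).$$
On the other hand, the power mean inequality gives $\sum v_i^{k+1}/\sum v_i^k\ge n^{-1/k}\max_iv_i$ for nonzero $v\ge0$. Therefore
$$\Phi_X(x^k,b^k)=\mathbb E\max_ia_i^kU_i^+\le n^{1/k}\sum_i\mathbb E[W_ia_i^kU_i]=n^{1/k}\big(1-F_X(y)\big).$$
By continuity of $\Phi_X$, any limit point $b$ of the sequence $b^k$ is optimal at $y+b$. ∎

### B. Zeros of the ray multiplier

Put $\theta_i^0=1/(\gamma_i+1)<1/2$ and $\kappa=\theta_2^0/\theta_1^0\in(0,1)$. In Appendix C, integration along a ray multiplies the monomial $r^s=r_1^{s_1}r_2^{s_2}$ by

$$m(s,\theta)=\frac1{\theta_1}\int_0^1(1-t)^{\gamma_1+s_1}\Big(1-\frac{\theta_2}{\theta_1}t\Big)^{\gamma_2+s_2}dt. \tag{10}$$

This function is holomorphic for $\operatorname{Re}s_1>-1$ and $\theta\in\mathbb C^2$ near $\theta^0$. Write $m_0(s)=m(s,\theta^0)$, $\sigma(s)=\operatorname{Re}(s_1+s_2)$, $e_1=(\gamma_1,0)$ and $e_2=(0,\gamma_2)$. The assumption $\gamma_1\ne\gamma_2$ matters here: for $\kappa=1$, the function $m_0$ would have no zeros.

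**Proposition B.1** *There are an infinite set $Z\subset\mathbb C^2$ closed under conjugation, constants $c,C>0$, and a bidisc $\mathcal D$ centered at $\theta^0$ such that the additive semigroup $\Sigma$ generated by $0,e_1,e_2$ and $Z$ has the following properties.*

*(a) $\operatorname{Re}s_i\ge c|s_i|$ and $(1+|s|)|m(s,\theta)|\le C$ for all $s\in\Sigma$ and $\theta\in\mathcal D$.*

*(b) $m_0=0$ on $Z$, and $(1+|s|)|m_0(s)|\ge c$ on $\Sigma\setminus Z$.*

*(c) $Z$ is disjoint from $\Sigma+e_1$ and $\Sigma+e_2$.*

**Proof** *Step 1: a zero with positive real parts.* Let $\nu=1/(2\kappa(1-\kappa))$. For $\operatorname{Re}w>0$, put
$$s^N(w)=(Nw+\mathrm i\kappa\nu N^2,\ 1-\mathrm i\nu N^2).$$
Substitute $t=v/N$ in (10). The integrand has modulus at most $e^{-v\operatorname{Re}w}$, and
$$\nu N^2\big[\kappa\log(1-v/N)-\log(1-\kappa v/N)\big]\to-v^2/4 .$$
Hence, locally uniformly in $w$,
$$N\theta_1^0\,m_0(s^N(w))\to\int_0^\infty e^{-wv-\mathrm iv^2/4}\,dv .$$
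Rotate the contour by $-\pi/4$ for real $w>0$, and then continue analytically. With $\zeta=e^{-\mathrm i\pi/4}w$, the limit becomes $e^{-\mathrm i\pi/4}$ times

$$\int_0^\infty e^{-\zeta v-v^2/4}\,dv=\sqrt\pi\,e^{\zeta^2}\operatorname{erfc}\zeta . \tag{11}$$

The entire function $\operatorname{erfc}$ has a zero. Otherwise the identity $\operatorname{erfc}\zeta+\operatorname{erfc}(-\zeta)=2$ would make it omit two values, contrary to Picard's theorem. By (11), $|\operatorname{erfc}\zeta|\le1$ for $|\arg\zeta|\le\pi/4$, so the same identity excludes zeros with $|\arg(-\zeta)|\le\pi/4$. After conjugation, there is a zero with $-3\pi/4<\arg\zeta\le0$, and the corresponding $w$ has positive real part. By Hurwitz's theorem, $m_0$ has a zero $s^0$ with $\operatorname{Re}s_1^0>0$ and $\operatorname{Re}s_2^0>0$.

*Step 2: estimates in a cone.* Choose $c_0\in(0,1)$ such that $s^0$ is interior to the convex cone
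$$\Gamma=\{s:\operatorname{Re}s_i\ge c_0|s_i|,\ i=1,2\}.$$
For $\theta$ in a small bidisc $\mathcal D$, the function $-t^{-1}\log(1-t\theta_2/\theta_1)$ on $(0,1]$ is within $c_0\kappa/2$ of a real function that is at least $\kappa$. For $s\in\Gamma$, the integrand in (10) is therefore bounded in modulus by a constant times $e^{-c_0\kappa|s|t/2}$. This proves the bound in (a) on $\Gamma$.

Let $|s|\to\infty$ in $\Gamma$ with $s/|s|\to\hat s$. The substitution $t=v/|s|$ and dominated convergence give

$$|s|\,\theta_1^0\,m_0(s)\to\frac1{\hat s_1+\kappa\hat s_2}. \tag{12}$$

Thus $|s||m_0(s)|$ is bounded away from zero for large $s\in\Gamma$, and the set $\mathcal N$ of zeros of $m_0$ in $\Gamma$ is compact.

*Step 3: removing resonances.* Let $s^*$ maximize $\sigma$ on $\mathcal N\cap(s^0+\Gamma)$. Then $s^*$ is interior to $\Gamma$, and $m_0(s^*+s)\ne0$ for every nonzero $s\in\Gamma$. Put
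$$\Gamma'=\big\{s\in\Gamma:\sigma(s)\ge\min\{1,\sigma(s^*)/2\}\big\},\qquad P=\mathbb R_+^2\cup(s^*+\Gamma')\cup(\overline{s^*}+\Gamma').$$
Since $m_0>0$ on $\mathbb R^2_+$ and $m_0(\bar s)=\overline{m_0(s)}$, the closed set $P$ misses $\mathcal N$. Let $2d>0$ be the distance between them.

Let $Z$ consist of the zeros of $m_0$ within distance $d'\le d$ of $s^*$ or $\overline{s^*}$, where $d'>0$ is so small that $Z\subset\Gamma'$. This set is infinite, because a holomorphic function of two variables has no isolated zeros. Also $\Sigma\setminus\{0\}\subset\Gamma'$, which gives (a).

Every element of $\Sigma\setminus Z$, and every element of $\Sigma+e_i$, lies in $\mathbb R^2_+$ or in $Z+\Gamma'$. It is therefore within distance $d$ of $P$, and at distance at least $d$ from $\mathcal N$. This proves (c). Together with (12) and compactness, it also proves (b). ∎

### C. Proof of Proposition 3.2

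We prescribe the critical value $u$ and solve for $h$. The coefficients of $h$ at the exponents in $Z$ remain free, much as in the construction of nonresonant invariant manifolds [4].

*Step 1: the function $u$.* Describe a ray by $r=\rho+b$ and $\theta_i=b_i/r_i$, and put $\pi_i=\rho_i^{\gamma_i}=\lambda_i(1-\theta_i)^{\gamma_i}$. Let $h=\sum_s\hat h(s)r^s$ be an absolutely convergent series with exponents in $\Sigma$. For $\theta$ near $\theta^0$, termwise integration in (6) gives

$$J_h=\pi_1A_1(\theta_1)+\pi_2A_2(\theta_2)-\varepsilon\lambda_1\lambda_2\,T(h,\theta), \tag{13}$$

where
$$A_i(t)=\frac1{(\gamma_i+1)\,t\,(1-t)^{\gamma_i}},\qquad T(h,\theta)=\sum_sm(s,\theta)\,\hat h(s)\,r^s .$$
We have $A_i'(\theta_i^0)=0$, $A_i''(\theta_i^0)>0$, and $A_i^0:=A_i(\theta_i^0)=(1+1/\gamma_i)^{\gamma_i}>2$.

For $h\equiv1$, the last term of (13) is $-\varepsilon\pi_1\pi_2B(\theta)$, with $B(\theta)=m(0,\theta)\prod_i(1-\theta_i)^{-\gamma_i}$. At fixed $\rho$, the equations for a critical point are
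$$A_1'(\theta_1)=\varepsilon\pi_2\,\partial_1B(\theta),\qquad A_2'(\theta_2)=\varepsilon\pi_1\,\partial_2B(\theta).$$
By the implicit function theorem, they have a solution near $\theta^0$ that is real analytic in $\varepsilon\pi$. This solution has $\theta_1=\theta_1^0$ when $\pi_2=0$, and $\theta_2=\theta_2^0$ when $\pi_1=0$. The critical value therefore has the form

$$u(\rho)=A_1^0\pi_1+A_2^0\pi_2-\varepsilon\pi_1\pi_2\,U(\varepsilon\pi), \tag{14}$$

where $U$ is real analytic near $0$ and $U(0)=B(\theta^0)$. For small $\varepsilon$, this proves (i). It also proves (iii) for $h\equiv1$, because $0<\theta_i<1/2$ means $0<b_i<\rho_i$.

*Step 2: the equations for $h$.* Regard $Q=J_h-u$ as a function of $(r,\theta)$. By (13) and (14),
$$Q=\lambda_1q_1(\theta_1)+\lambda_2q_2(\theta_2)-\varepsilon\lambda_1\lambda_2\big[T(h,\theta)-V(\varepsilon\lambda,\theta)\big].$$
Here $q_i(t)=(1-t)^{\gamma_i}(A_i(t)-A_i^0)$ and $V(\varepsilon\lambda,\theta)=U(\varepsilon\pi)\prod_i(1-\theta_i)^{\gamma_i}$. The function $V$ is analytic near $(0,\theta^0)$, and $V(0,\theta^0)=m_0(0)$.

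Write $q_i(t)=(t-\theta_i^0)^2k_i(t)$ and $q_i'(t)=(t-\theta_i^0)l_i(t)$. The functions $k_i,l_i$ are analytic, and $l_i(\theta_i^0)>0$. We seek $\theta$ in the form

$$\theta_1=\theta_1^0+\varepsilon\lambda_2\varphi_1(r),\qquad\theta_2=\theta_2^0+\varepsilon\lambda_1\varphi_2(r). \tag{15}$$

After division by $-\varepsilon\lambda_1\lambda_2$, the conditions $Q=0$ and $\partial Q/\partial\theta_i=0$ become

$$\begin{aligned}
E_0&:=T-V-\varepsilon\lambda_2\varphi_1^2k_1(\theta_1)-\varepsilon\lambda_1\varphi_2^2k_2(\theta_2)=0,\\
E_i&:=\partial_{\theta_i}(T-V)-l_i(\theta_i)\varphi_i=0,\qquad i=1,2.
\end{aligned} \tag{16}$$

The derivatives in $\theta$ are taken before substituting (15).

*Step 3: solving the equations.* Let $\mathcal A$ be the real Banach algebra of formal series $f=\sum_{s\in\Sigma}\hat f(s)r^s$ with
$$\hat f(\bar s)=\overline{\hat f(s)},\qquad\|f\|=\sum_s|\hat f(s)|\,4^{\sigma(s)}<\infty .$$
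Let $\mathcal H\subset\mathcal A$ be the Banach space with the additional weight $1+|s|$ in the norm. The algebra $\mathcal A$ contains $\lambda_i=r^{e_i}$, and evaluation at any $r\in(0,3]^2$ is a continuous homomorphism into $\mathbb R$. By Proposition B.1(a), $|s|^j(3/4)^{\sigma(s)}$ is bounded on $\Sigma$ for each $j$. So every $f\in\mathcal A$ defines a smooth function with

$$|D_1^jD_2^kf|\le C_{jk}\|f\|\quad\text{on }(0,3]^2. \tag{17}$$

By Proposition B.1(a) and Cauchy's inequalities, $T(h,\theta)=\sum_jT_j(h)(\theta-\theta^0)^j$. Each $T_j:\mathcal H\to\mathcal A$ acts coefficientwise and has norm at most $C\varrho^{-j_1-j_2}$, where $\varrho$ is the radius of $\mathcal D$. We may therefore substitute (15), with $\varphi\in\mathcal A^2$, into all the functions in (16) whenever $|\varepsilon|(1+\|\varphi\|)$ is small. This defines an analytic map $E=(E_0,E_1,E_2)$ of $(\varepsilon,h,\varphi)\in\mathbb R\times\mathcal H\times\mathcal A^2$ into $\mathcal A^3$.

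At $\varepsilon=0$ the map is affine:
$$E_0=\sum_sm_0(s)\hat h(s)r^s-m_0(0),$$
$$E_i=\partial_{\theta_i}T(h,\theta^0)-\partial_{\theta_i}V(0,\theta^0)-l_i(\theta_i^0)\varphi_i .$$
It vanishes at $h=1$ and a suitable constant pair $\varphi^0$.

The parameter $\varepsilon$ enters (15) and (16) only through $\varepsilon\lambda_1$ and $\varepsilon\lambda_2$. Hence $E_0(\varepsilon,h,\varphi)-E_0(0,h,\varphi)$ is supported on $(\Sigma+e_1)\cup(\Sigma+e_2)$. By Proposition B.1(b) and (c), *the coefficients of $E_0$ on $Z$ vanish for all $\varepsilon$, $h$ and $\varphi$.* Thus $E$ takes values in $\mathcal A'\times\mathcal A^2$, where $\mathcal A'$ is the space of series supported on $\Sigma\setminus Z$.

Write $h=1+z+g$, with $z$ supported on $Z$ and $g$ supported on $\Sigma\setminus Z$. Let $L$ be the derivative of $E$ with respect to $(g,\varphi)$ at $\varepsilon=0$. It is triangular. Its diagonal blocks are coefficientwise multiplication by $m_0(s)$ and multiplication by the nonzero constants $-l_i(\theta_i^0)$. By Proposition B.1(a) and (b), $L$ is an isomorphism onto $\mathcal A'\times\mathcal A^2$.

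The implicit function theorem now gives a solution $(g,\varphi)$ of (16) for all small $(\varepsilon,z)$. It depends continuously on $(\varepsilon,z)$ and equals $(0,\varphi^0)$ at $(0,0)$. Put $h_z=1+z+g$, and restrict $z$ to a small ball in the space of finite sums supported on $Z$. This space is infinite-dimensional because $Z$ is infinite. Property (ii) follows from continuity and (17).

*Step 4: property (iii).* For small $\varepsilon$, the function $\theta(r)$ in (15) is smooth and has values in $(0,1/2)^2$. Both $Q$ and $\nabla_\theta Q$ vanish on its graph. Differentiating $Q(r,\theta(r))=0$ shows that $\nabla_rQ$ vanishes there as well.

Given $\rho\in(0,1]^2$, the map with components $\rho_i/(1-\theta_i(r))$ sends $[\rho_1,2\rho_1]\times[\rho_2,2\rho_2]$ into itself. By Brouwer's theorem it has a fixed point $r$. For $b=r-\rho$, we obtain $0<b<\rho$ and $J_h(\rho,b)=u(\rho)$. Since the full gradient of $Q$ vanishes and $u$ depends only on $\rho$, the vector $b$ is a critical point of $J_h(\rho,\cdot)$.

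*Step 5: property (iv).* Let $z\ne z'$, and let $\Sigma'$ be the semigroup generated by $0,e_1,e_2$ and the finite supports of $z$ and $z'$. The solution in Step 3 is the limit of the iteration $(g,\varphi)\mapsto(g,\varphi)-L^{-1}E$ started at $(0,\varphi^0)$. Since $L^{-1}$ acts exponent by exponent, all iterates are supported on $\Sigma'$.

Thus $f=h_z-h_{z'}$ is supported on $\Sigma'$. It is a nonzero series, because its part on $Z$ is $z-z'$. Only finitely many points of $\Sigma'$ have $\sigma(s)$ below a given bound, so $\sigma$ attains a least value $\sigma_1$ on the support of $f$. As $\tau\to0$,
$$\tau^{-\sigma_1}f(\tau r)=\sum_{\sigma(s)=\sigma_1}\hat f(s)\,\tau^{\mathrm i\operatorname{Im}(s_1+s_2)}\,r^s+o(1)$$
uniformly on $(0,1]^2$. The finitely many monomials in this sum are linearly independent, and the moduli of their coefficients do not depend on $\tau$. The uniform norm of the sum is therefore bounded away from zero. Hence $f$ takes nonzero values arbitrarily close to the origin. ∎
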